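# Bundled and k-Sided Placements: With Ordered Demands and Fixed k, Bundled Placement Has Approximability Θ(√log k)

Claude

*Autonomous unpublished manuscript*

**Abstract** A data center can offer its $k$ resources bundled in servers, or on separate nodes that each job combines for itself. The first design leads to $k$-dimensional scheduling with assignment costs, which we call *Bundled Placement*. The second leads to the *$k$-Sided Placement* problem of Korupolu, Meyerson, Rajaraman and Tagiku. For both, the best known algorithms increase capacities by a factor of $O(\log k/\log\log k)$. We ask whether the second problem is really harder than the first.

We show that it is, when $k$ is a large constant and demands are *ordered*, meaning that any two demand vectors of the same job are comparable coordinatewise. For such instances of bundled placement, with arbitrary costs and eligibility constraints, we give a randomized algorithm that achieves optimal cost with capacity blowup $(2+o(1))\sqrt{\ln k}$. The blowup drops to $(\sqrt2+o(1))\sqrt{\ln k}$ if a job has the same demand on all its machines. Even in that case, blowup $(1-o(1))\sqrt{\ln k}$ is NP-hard to achieve. In contrast, $k$-sided placement with unit demands is NP-hard to approximate within $(1-o(1))\ln k/\ln\ln k$. Bundled placement with unordered demands remains open.

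## 1 Introduction

A job in a data center needs several resources at once, such as computation, memory and storage. In a traditional design these come bundled in a server, and placing a job means choosing one server. In a disaggregated design each resource has its own pool of nodes, and placing a job means choosing one node from every pool.

Korupolu, Meyerson, Rajaraman and Tagiku [13] introduced $k$-sided placement to model the second design. They observed that it contains multidimensional scheduling, which models the first, and that no reduction in the other direction is apparent. Yet the known guarantees for the two problems are the same. Iterative rounding gives $k+1$, and the Lovász Local Lemma gives $O(\log k/\log\log k)$. Both methods use only the fact that a placement touches $k$ capacity constraints. Neither benefits when those constraints belong to one server.

In this paper we ask whether bundling helps. We show that it does for a broad class of demands, and we determine by how much. For this class, the missing reduction does not exist unless P = NP.

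### 1.1 Problem definition

In *bundled placement* (Min$k$BP) we are given a set $I$ of machines and a set $T$ of jobs. Every machine has $k$ resources, with capacities scaled to one. Job $j$ has a set $I_j\subseteq I$ of eligible machines. Each *option* $(i,j)$ with $i\in I_j$ has a cost $c_{ij}\ge0$ and a demand $p_{ij}\in[0,1]^k$, whose $r$th coordinate we write $p_{ij}(r)$. An assignment chooses one option for every job. Its *blowup* is the largest total demand on any resource of any machine, and it is *feasible* if its blowup is at most 1.

In *$k$-sided placement* (Min$k$SP) we are given $k$ sets of capacitated nodes, called sides. A job is assigned to a tuple with one node from each side, and its cost and demands depend on the tuple. Min$k$BP is the special case in which the nodes are grouped into disjoint tuples and all other tuples are prohibitively expensive.

As in [13], an algorithm is *$\alpha$-approximate* if, on every instance with a feasible assignment, it finds an assignment with blowup at most $\alpha$ that costs no more than the cheapest feasible one.

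We consider two classes of Min$k$BP instances.

- Demands are *fixed* if $p_{ij}$ does not depend on $i$.
- Demands are *ordered* if for every job $j$ and all $i,i'\in I_j$, either $p_{ij}\le p_{i'j}$ or $p_{i'j}\le p_{ij}$ in every coordinate. The order may differ from job to job.

Fixed demands are ordered. So is every instance of the generalized assignment problem (GAP), which is the case $k=1$. More generally, so is any instance with $p_{ij}=t_{ij}p_j$ for arbitrary scalars $t_{ij}$. Another example is a fleet of server generations, each at least as large as the previous one in every resource, running jobs whose unscaled requirements do not depend on the server.

Throughout, $k$ is a constant, and asymptotic notation refers to $k\to\infty$.

### 1.2 Our Results

Our main result improves on $O(\log k/\log\log k)$ for bundled placement.

- For every large fixed $k$, we give a randomized approximation algorithm for Min$k$BP with ratio $(2+o(1))\sqrt{\ln k}$ for ordered demands and $(\sqrt2+o(1))\sqrt{\ln k}$ for fixed demands (Theorem 1). Its output always meets these bounds, and its expected running time is polynomial.

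The algorithm samples $L$ configurations for each machine from a linear program. A job that appears in none of them goes to a candidate machine on which its demand is least. Jobs that together overload a resource there cannot fit together on any of their other candidates, so they must have been missed many separate times. As a result, an excess load of $\lambda$ has probability about $e^{-L\lambda}$. With $k$ resources, this gives blowup about $L+(\ln k)/L$.

Our second result shows that the square root is the right answer.

- For every large fixed $k$, Min$k$BP is NP-hard to approximate within $(1-o(1))\sqrt{\ln k}$, even with fixed 0/1 demands and no costs (Theorem 2).

The upper and lower bounds thus differ by a factor of $\sqrt2+o(1)$ for fixed demands and $2+o(1)$ for ordered demands. Finally, we compare with the disaggregated problem.

- For every large fixed $k$, Min$k$SP is NP-hard to approximate within $(1-o(1))\ln k/\ln\ln k$, even with unit demands and capacities (Theorem 3). Unless P = NP, it therefore has no approximation-preserving reduction to ordered bundled placement in dimension polynomial in $k$ (Corollary 1).

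### 1.3 Related Work

Shmoys and Tardos [19] gave a 2-approximation for GAP. For $k$-dimensional scheduling on unrelated machines, Azar and Epstein [2] obtained $k+1$, and Meyerson, Roytman and Tagiku [15] obtained $O(\log k)$. Harris and Srinivasan [10] obtained $O(\log k/\log\log k)$. Korupolu et al. [13] proved the bound $k+1$ for Min$k$SP and noted that the method of [10] applies to it as well.

For fixed $k$, approximation schemes are known for identical machines [6] and for a constant number of machine types [5, 12]. These do not allow arbitrary eligibility sets. With such sets, we know of no earlier ratio below $O(\log k/\log\log k)$, even for fixed demands and fixed $k$.

When $k$ is part of the input, Sandeep [18] proved $\Omega((\log k)^{1-\epsilon})$-hardness on identical machines, assuming $\mathrm{NP}\not\subseteq\mathrm{ZPTIME}(n^{\mathrm{polylog}\,n})$. Under that assumption, our ratios cannot be achieved in time polynomial in $k$. For online algorithms, $\Theta(\log k/\log\log k)$ is tight on identical machines [11].

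Several of our ingredients come from earlier work. Sampling from a configuration LP is used for GAP in [9]. Sampling and then treating the uncovered items separately is the Round-and-Approx method of Bansal, Caprara and Sviridenko [3]. We also use filtering [14], Beck–Fiala rounding [4] and partial resampling [10, 16].

Our reductions use variants of Feige's partition systems [8]. Encoding cliques as coordinates is due to Chekuri and Khanna [6]. Sandeep [18] used bounded degrees and small intersections to keep the dimension constant in vector bin packing. Theorem 3 follows the pattern of known hardness results for congestion minimization [7], and we include it to obtain the separation at constant $k$. The main new ingredients are the tail bound of Lemma 4 and the matching construction of Section 3.1.

## 2 An approximation algorithm for bundled placement

Call an option *small* if all coordinates of its demand are at most $1/k$, and *large* otherwise. A *configuration* for machine $i$ is a possibly empty set $S$ of jobs with large options on $i$ such that $\sum_{j\in S}p_{ij}(r)\le1$ for all $r$. A configuration has at most $k^2$ jobs, so the following relaxation has polynomial size. It has a variable $y_{iS}$ for each configuration and a variable $z_{ij}$ for each small option.

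$$\begin{aligned}
\text{Minimize:}\quad&\sum_{i,S}y_{iS}\sum_{j\in S}c_{ij}+\sum_{i,j}c_{ij}z_{ij}\\
\text{Subject to:}\quad&\sum_{i}\sum_{S\ni j}y_{iS}+\sum_i z_{ij}=1,&&\forall j\in T,\\
&\sum_S y_{iS}=1,&&\forall i\in I,\\
&\sum_j p_{ij}(r)z_{ij}\le1,&&\forall i\in I,\ 1\le r\le k,\\
&y,z\ge0.
\end{aligned}$$

Let $\mathrm{LP}^*$ be its optimal value. The *mass* of an option is $z_{ij}$ if it is small and $\sum_{S\ni j}y_{iS}$ if it is large. We assume that $k$ is sufficiently large, and set
$$\eta=\frac1{\lceil(\ln k)^{1/4}\rceil},\qquad D=\lceil\ln^2k\rceil,\qquad D_0=\frac{k^2+1}{\eta},\qquad D_1=(1+\eta)D_0 .$$
Note that $1/\eta$, $D_0$ and $D_1$ are integers.

### 2.1 Two rounding tools

The first tool is the theorem of Beck and Fiala [4], with an objective function added.

**Lemma 1** *Let $A$ be a matrix whose columns have $\ell_1$-norm at most $\Delta$, and let $x$ and $g$ be vectors. In polynomial time we can round the non-integral coordinates of $x$ up or down to obtain an integral $X$ with $\|AX-Ax\|_\infty\le\Delta$ and $g\cdot X\ge g\cdot x$.*

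*Proof* Suppose $n'>0$ coordinates are non-integral. Call a row heavy if its entries in these coordinates have $\ell_1$-norm more than $\Delta$. Fewer than $n'$ rows are heavy, so some nonzero direction supported on these coordinates is orthogonal to all heavy rows. Choose its sign so that $g\cdot x$ does not decrease, move until another coordinate is integral, and repeat. A row keeps its value while it is heavy, and changes by at most $\Delta$ afterwards. ∎

The second tool is a form of the partial resampling theorem of Harris and Srinivasan [10]. We prove the form that we need.

Let $X_1,X_2,\dots$ be finitely many independent random variables with finite ranges. Let $F_1,\dots,F_R$ be functions of them, each given as a sum of nonnegative *terms*. Each term $\phi$ depends on a specified set $\mathrm{var}(\phi)$ of at most $V$ variables.

The procedure RESAMPLE first draws all the variables. Then, as long as some $F_q\ge1$, it takes the least such $q$, selects a term $\phi$ of $F_q$ with probability $\phi/F_q$, and redraws $\mathrm{var}(\phi)$.

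**Lemma 2** *Suppose that $\mathbb EF_q\le\delta$ for all $q$, and that for each variable the terms depending on it have total expectation at most $\delta$. If $e\delta(V+1)\le1$, then RESAMPLE takes at most $e\delta R$ steps in expectation, and each variable is redrawn with probability at most $e\delta$.*

*Proof* Define the support of a term $\phi$ of $F_q$ as $\mathrm{var}(\phi)\cup\{q\}$. Call two terms adjacent if their supports meet. For each step, build the witness tree of Moser and Tardos [16]. Its root is labeled by the term selected at that step. Going backward in time, attach each earlier selected term below a deepest node adjacent to it, if there is one.

Every step that precedes an adjacent step in the tree is itself in the tree, at a greater depth. Hence nodes of equal depth have disjoint supports, and distinct steps give distinct trees.

Draw the successive values of all variables in advance, in a table. Fix a tree $\tau$ and a node $u$ labeled by a term $\phi$ of $F_q$. Suppose $\tau$ occurs. Before the step of $u$, each variable of $\phi$ has been redrawn once for each deeper node containing it. So $\tau$ and the table determine the value $\phi_u$ of $\phi$ at that step, and different nodes read disjoint table entries. Similarly, the number $n_u$ of earlier steps on $F_q$ is the number of deeper nodes containing $q$.

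Thus, for every $u$, step number $n_u+1$ on $F_q$ must select $\phi$ while its value is $\phi_u$. These are distinct steps. Given the table and the past, each has the required outcome with probability at most $\phi_u$, because $F_q\ge1$ at that time. Multiplying these bounds and averaging over the table shows that $\tau$ occurs with probability at most the product of the expectations of its labels. Call this product the weight of $\tau$.

The children of a node have disjoint supports, so they can be charged to distinct elements of its support. By induction on height, the trees with root $\phi$ have total weight at most $(1+e\delta)^{V+1}\mathbb E\phi\le e\,\mathbb E\phi$. Summing over all terms gives the first claim. Summing over the terms that depend on one variable gives the second. ∎

### 2.2 Sparsifying the fractional solution

Our first goal is to give each machine a short list of configurations. We start from an optimal LP solution.

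**Step 1: Filter.** For each job $j$, keep its cheapest options up to total mass exactly $1-12\eta$, splitting one option if necessary. To reduce the mass of a large option, move weight from configurations $S\ni j$ to $S\setminus\{j\}$. Let $\theta_j$ be the largest cost of a kept option of $j$, and define the *gain* of a kept option as $g_{ij}=\theta_j-c_{ij}\ge0$.

Let $G$ be the total gain of the kept options, weighted by mass. Every discarded option of $j$ costs at least $\theta_j$, so $\mathrm{LP}^*\ge\sum_j\theta_j-G$. Therefore:

$$\text{an assignment of kept options with total gain at least }G\text{ costs at most }\mathrm{LP}^*.\tag{1}$$

**Step 2: Remove small options.** Apply Lemma 1 to $z/\eta$, with the gain as objective. The rows are the small mass of each job and the small load on each resource of each machine. Every column has norm at most 2. Let $Z$ be the result.

Replace each small option with $Z_{ij}\ge1$ by a new private machine, on which $j$ has gain $g_{ij}$ and demand zero. This machine uses the configuration $\{j\}$ with weight $\eta Z_{ij}\le1$ and is otherwise empty. Drop all other small options.

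The mass of each job changes by at most $2\eta$, and the total gain does not decrease. Ordered demands remain ordered. Fixed demands remain fixed, since in that case the options of a job are all small or all large. Translating private machines back to the original ones adds at most $1/\eta+2$ to any load. From now on, "machine" includes the private machines.

**Step 3: Form lists.** Apply Lemma 1 to $D_0y$, with the gain as objective. The rows are the total weight of each machine and the mass of each job. Every column has norm at most $k^2+1=\eta D_0$. Each machine receives at most $D_1$ configurations, counted with multiplicity. Pad them with empty configurations to a list of length exactly $D_1$.

Given such lists, let $x_{ij}$ be the fraction of the entries of machine $i$ that contain $j$. We say that $i$ *lists* $j$ if $x_{ij}>0$. The *coverage* of $j$ is $\rho_j=\sum_ix_{ij}$, and the gain of the lists is $\sum_{i,j}x_{ij}g_{ij}$. Let $G_1$ be the gain after Step 3.

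**Step 4: Shorten the lists.** Each machine forms a new list by drawing $D$ entries of its old list, independently and uniformly. Run RESAMPLE with one variable per machine and one single-term function per job. The function of $j$ is the indicator that its coverage has changed by more than $\eta$.

**Lemma 3** *We have $G\le(1+\eta)G_1$. Step 4 takes expected polynomial time. After it, $1-17\eta\le\rho_j\le1-8\eta$ for all $j$, and the expected gain of the lists is at least $(1-\eta)G_1$.*

*Proof* Step 3 does not decrease the gain of $D_0y$ and then divides by $D_1$, which gives the first claim. It turns a mass $\rho\le1$ into a coverage between $(\rho-\eta)/(1+\eta)\ge\rho-2\eta$ and $\rho+\eta$. After Step 3, every coverage therefore lies in $[1-16\eta,1-9\eta]$. In particular, each job is listed by at most $D_1$ machines. Each machine lists at most $D_1k^2$ jobs.

By the Chernoff bound, each indicator in Step 4 has expectation at most $2e^{-\eta^2D/3}=\exp(-\Omega((\ln k)^{3/2}))$. Since $D_1$ is polynomial in $k$, Lemma 2 applies with $V=D_1$ and $\delta=2D_1k^2e^{-\eta^2D/3}$, and moreover $e\delta D_1\le\eta$. This gives the bounds on running time and coverage.

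The initial draw has expected gain $G_1$. A machine is redrawn with probability at most $e\delta$, and the gain of any new list is at most $D_1$ times that of its old list. The expected loss is thus at most $e\delta D_1G_1\le\eta G_1$. ∎

### 2.3 Sampling configurations

Fix the lists produced by Step 4. Each job is now listed by at least one and at most $D$ machines. Among these, choose one on which its demand is least, and call it the *home* of the job. Such a machine exists because demands are ordered.

Let $L=\lceil\sqrt{\ln k}\rceil$ in the ordered case and $L=D$ in the fixed case. In each of $L$ rounds, every machine draws a uniformly random entry of its list, independently. A draw *covers* the jobs that it contains. Each job is assigned by the first applicable rule below, with ties broken by a fixed order of the machines.

1. If the job is covered in the first $1/\eta$ rounds, it goes to the cheapest machine that covers it in those rounds.
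2. If it is covered later, it goes to a machine that covers it in the earliest such round.
3. Otherwise it goes home.

The following lemma is the heart of the analysis. It bounds the probability that jobs which cannot share configurations remain uncovered together. Let $\rho=1-17\eta$ and $\beta=\rho/(1+\eta)$.

**Lemma 4** *Let $J$ be a set of jobs with nonnegative weights $w$. Suppose $w(J)\le D$, and $w(S\cap J)\le1$ for every entry $S$ of every list. Let $W_t$ be the weight of the jobs in $J$ that are uncovered after $t$ rounds. If $1\le s\le L$ and $\lambda_1,\dots,\lambda_s\in[1,\eta A]$, then*
$$\Pr[W_t\ge\lambda_t\text{ for all }1\le t\le s]\le(D+1)^{2A}\exp\Big(-\beta\sum_{t=1}^s\lambda_t\Big).$$

*Proof* Expose the draws one at a time, round by round. Consider a draw made when the uncovered weight is $W>0$. Let $\gamma\in[0,\min(1,W)]$ be the weight that it newly covers, and let $\mu$ be the conditional expectation of $\gamma$. By convexity and the inequality $1-e^{-u}\ge u/(1+u)$,
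$$\Big(\frac{W-\gamma}{W}\Big)^A\le e^{-A\gamma/W}\le1-\gamma\,(1-e^{-A/W})\le1-\frac{A\gamma}{A+W}.$$
Let $\Psi$ be the sum of $A\mu/(A+W)$ over the draws made so far, where each summand uses the values just before its draw. The inequality shows that $W^Ae^{\Psi}$ is a nonnegative supermartingale. It starts at $W_0^A\le D^A$.

A job that survives round $t$ is uncovered before every draw of that round, and its coverage is at least $\rho$. So the values of $\mu$ in round $t$ sum to at least $\rho W_t$. Put $h(u)=Au/(A+u)$ and $\zeta_t=(A+W_t)/(A+W_{t-1})\le1$. Round $t$ increases $\Psi$ by at least
$$\frac{\rho AW_t}{A+W_{t-1}}=\rho\,h(W_t)\,\zeta_t\ \ge\ \rho\,h(W_t)(1+\ln\zeta_t)\ \ge\ \rho\,h(W_t)+A\ln\zeta_t .$$
The product $\zeta_1\cdots\zeta_s$ telescopes to at least $A/(A+D)\ge1/(D+1)$.

On the event in the statement, $W_s\ge1$ and $h(W_t)\ge h(\lambda_t)\ge\lambda_t/(1+\eta)$. So after round $s$ the supermartingale is at least $(D+1)^{-A}\exp(\beta\sum_t\lambda_t)$. Markov's inequality completes the proof. ∎

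For a machine $i$ and resource $r$, we define a set $J$ of jobs and an indicator $\chi_j$ for each $j\in J$.

- In the ordered case, $J$ consists of the jobs whose home is $i$, and $\chi_j$ indicates that $j$ is never covered.
- In the fixed case, $J$ consists of the jobs listed by $i$, and $\chi_j$ indicates that rule 2 or rule 3 sends $j$ to $i$.

Let $w_j=p_{ij}(r)$ and $\Lambda_{ir}=\sum_{j\in J}w_j\chi_j$. The load on resource $r$ of machine $i$ is at most $L+\Lambda_{ir}$ in the ordered case, and at most $1/\eta+\Lambda_{ir}$ in the fixed case.

In both cases we have the key property
$$p_{ij}\le p_{vj}\quad\text{for every }j\in J\text{ and every machine }v\text{ that lists }j.\tag{2}$$
Hence $w(S\cap J)\le1$ for every entry $S$ of every list. Also $w(J)\le D$, because the $D$ entries of machine $i$ together contain $J$. So Lemma 4 applies.

Let $n=\lceil(1+\eta)\ln k\rceil$. Let $\kappa=1$ in the ordered case and $\kappa=2$ in the fixed case.

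**Lemma 5** *There is a number $b\ge1$, depending only on $k$ and $\kappa$, such that $b=(1+o(1))\sqrt{\kappa\ln k}$ and $\mathbb E(\Lambda_{ir}/b)^{\kappa n}\le k^{-1-\eta}$ for all $i$ and $r$.*

*Proof* Write $\Lambda=\Lambda_{ir}$, and put
$$a=\frac{2\ln(D+1)}{\eta\beta}=O\big((\ln k)^{1/4}\ln\ln k\big).$$
With $A=\lambda/\eta$, the factor $(D+1)^{2A}$ in Lemma 4 equals $e^{\beta a\lambda}$.

In the ordered case, $\Lambda=W_L\le W_t$ for all $t\le L$. Taking $s=L$ and all $\lambda_t=\lambda$ gives
$$\Pr[\Lambda\ge\lambda]\le e^{-\beta(L-a)\lambda}\qquad(\lambda\ge1).$$

In the fixed case, a job counted in $\Lambda$ either lies in one of the first $t$ draws of machine $i$ or is uncovered after $t$ rounds. So $\Lambda\le t+W_t$. For an integer $\lambda$ with $2\le\lambda\le D$, take $s=\lambda-1$ and $\lambda_t=\lambda-t$. This gives
$$\Pr[\Lambda\ge\lambda]\le e^{-\beta\lambda(\lambda-1-2a)/2}.$$
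The bound also holds for $\lambda>D$, since $\Lambda\le D$.

Let $a'=2a+2$. In both cases it follows that, for all $u\ge0$,
$$\Pr[\Lambda>a'+u]\le\exp\big(-n(u/B)^\kappa\big),$$
where $B=n/(\beta(L-a))$ if $\kappa=1$, and $B=\sqrt{2n/\beta}$ if $\kappa=2$. Since $\beta=1-o(1)$ and $a=o(\sqrt{\ln k})$, we have $B=(1+o(1))\sqrt{\kappa\ln k}$.

Let $Y=\max(\Lambda-a',0)$. Then $n(Y/B)^\kappa$ is stochastically dominated by an exponential variable with mean 1. Hence $\mathbb E(Y/B)^{\kappa n}\le n!/n^n\le en\cdot e^{-n}$. Set $b=ea'+B(en)^{1/n}$. By Minkowski's inequality,
$$\|\Lambda\|_{\kappa n}\le a'+B(en)^{1/(\kappa n)}e^{-1/\kappa}\le e^{-1/\kappa}b .$$
Thus $\mathbb E(\Lambda/b)^{\kappa n}\le e^{-n}\le k^{-1-\eta}$. ∎

**Step 5: Sample and repair.** Let $m=\kappa n+1$. Run RESAMPLE with one variable per machine, namely its sequence of $L$ draws. Use the functions $F_{ir}=(\Lambda_{ir}/b)^m$, whose terms are the products $\prod_{s=1}^m(w_{j_s}\chi_{j_s}/b)$ over $(j_1,\dots,j_m)\in J^m$. Then assign the jobs by rules 1–3.

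**Lemma 6** *Step 5 takes expected polynomial time and ends with $\Lambda_{ir}<b$ for all $i,r$. The expected gain of the resulting assignment is at least $1+6\eta$ times the gain of the lists.*

*Proof* The indicator $\chi_j$ depends only on the at most $D$ machines that list $j$, so we may take $V=mD$. By Lemma 5, the terms of $F_{ir}$ that involve a given job $j$ have total expectation at most
$$m\,\frac{w_j}{b}\,\mathbb E(\Lambda_{ir}/b)^{m-1}\le m\,p_{ij}(r)\,k^{-1-\eta}.$$
In particular, $\mathbb EF_{ir}\le mDk^{-1-\eta}$.

Fix a machine $v$. A term that depends on $v$ involves a job $j$ listed by $v$. That job appears in the functions of at most $D$ machines $i$, and each of these has $\|p_{ij}\|_1\le\|p_{vj}\|_1$ by (2). Each of the $D$ entries of $v$ has total demand at most $k$, summed over the resources. So the terms that depend on $v$ have total expectation at most
$$m\,k^{-1-\eta}\cdot D\cdot Dk=mD^2k^{-\eta}=:\delta .$$
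Now $m$, $D$ and $1/\eta$ are polylogarithmic in $k$, while $k^{-\eta}=\exp(-\Omega((\ln k)^{3/4}))$. Hence $e\delta(V+1)\le1$ and $e\delta D^2\le\eta$. The number of terms in each function depends only on $k$, so Lemma 2 gives the first claim.

For the gain, fix a job $j$ and let $G_j=\sum_ix_{ij}g_{ij}$. Consider the initial draws, before any resampling. Rule 1 gains at least as much as choosing uniformly among the draws that cover $j$ in the first $1/\eta$ rounds.

A given draw of machine $i$ covers $j$ with probability $x_{ij}$. The number of other covering draws in these rounds is independent of this event and has mean at most $\rho_j/\eta$. By Jensen's inequality and Lemma 3, the expected gain of $j$ is at least
$$\frac1\eta\sum_i\frac{x_{ij}g_{ij}}{1+\rho_j/\eta}=\frac{G_j}{\rho_j+\eta}\ge(1+7\eta)G_j .$$
Resampling touches a machine that lists $j$ with probability at most $e\delta D$. The gain of $j$ never exceeds $DG_j$. So resampling loses at most $e\delta D^2G_j\le\eta G_j$ in expectation. ∎

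The complete algorithm performs Steps 1–3 once. It then repeats Steps 4 and 5 until the gain of the assignment is at least $G$.

**Theorem 1** *Let $k$ be a sufficiently large constant. Given a Min$k$BP instance with ordered demands and a feasible LP, the algorithm finds, in expected polynomial time, an assignment of cost at most $\mathrm{LP}^*$ and blowup at most $(2+o(1))\sqrt{\ln k}$. For fixed demands the blowup is at most $(\sqrt2+o(1))\sqrt{\ln k}$.*

*Proof* The cost bound is (1). By Lemma 6 and Step 2, every load is at most $L+b+1/\eta+2$ in the ordered case and at most $b+2/\eta+2$ in the fixed case. Lemma 5 gives the stated blowups.

It remains to bound the number of repetitions. If $G_1=0$, then $G=0$ and the first attempt succeeds. Otherwise, by Lemmas 3 and 6, an attempt has expected gain at least $(1-\eta)(1+6\eta)G_1\ge(1+4\eta)G_1$. Its gain never exceeds $D_1G_1$, because it uses only options listed after Step 3. So with probability at least $3\eta/D_1$, its gain is at least $(1+\eta)G_1\ge G$. ∎

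## 3 Hardness of approximation

We reduce from Label Cover. An instance consists of a simple biregular bipartite graph $(U,W,E)$, alphabets $\Sigma$ for $U$ and $\Gamma$ for $W$, and a map $\pi_{uw}:\Sigma\to\Gamma$ for each edge. A labeling satisfies the edge $uw$ if $\pi_{uw}$ sends the label of $u$ to the label of $w$. Let $d_U$ and $d_W$ be the degrees on the two sides.

We use the following consequence of the PCP theorem and parallel repetition [1, 17]; see [8] or [18, Theorem 2.7]. There is an absolute constant $c$ with this property. For every $\delta\in(0,1/2]$, it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a $\delta$ fraction of the edges, even when $|\Sigma|,|\Gamma|,d_U,d_W\le\delta^{-c}$.

### 3.1 A $\sqrt{\ln k}$ lower bound for bundled placement

Fix an integer $b\ge2$, and take Label Cover with $\delta=1/b^2$. Let $s=|\Sigma|$ and $Q=12bs^3d_U$. We first construct a family of maps that short lists of labels cannot cover.

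A *template* consists of sets $L_i\subseteq\Sigma$ and $B_i\subseteq[Q]$, for $i\in[Q]$, such that:

- $|L_i|\le b$ and $|B_i|\le2bs$ for all $i$;
- every label belongs to at most $Q/b$ of the sets $L_i$.

An injective map $f:\Sigma\to[Q]$ *escapes* the template if $\sigma\notin L_{f(\sigma)}$ and $f(\sigma')\notin B_{f(\sigma)}$ for all $\sigma$ and all $\sigma'\ne\sigma$.

**Lemma 7** *There is a family $\mathcal F$ of at most $e^b\,b^{O(1)}$ injective maps such that every template is escaped by some map in $\mathcal F$.*

*Proof* Fix a template, and let $f:\Sigma\to[Q]$ be a uniformly random map. Let $q_\sigma\le1/b$ be the fraction of the sets $L_i$ that contain $\sigma$. Then $\sum_\sigma q_\sigma\le b$. The event that $\sigma\notin L_{f(\sigma)}$ for all $\sigma$ has probability
$$\prod_\sigma(1-q_\sigma)\ge\exp\Big(-\frac{b}{1-1/b}\Big)\ge e^{-b-2}.$$
Conditioned on this event, the values of $f$ are independent, and each is uniform on at least $Q/2$ points. For $\sigma'\neq\sigma$, the conditional probability that $f(\sigma')\in B_{f(\sigma)}\cup\{f(\sigma)\}$ is therefore at most $6bs/Q$. The sum over all ordered pairs is at most $1/2$. So $f$ is injective and escapes with probability at least $e^{-b-3}$.

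There are at most $2^{Q(s+Q)}$ templates. By a union bound, $\lceil e^{b+3}Q(s+Q)\rceil$ random maps contain an escaping map for every template with positive probability. Discard the maps that are not injective. ∎

Since $b$ is a constant, we can find $\mathcal F$ by exhaustive search.

**Machines and jobs.** Create $12bs^3$ machines for each $w\in W$, called its copies. For $u\in U$, identify the $Q$ copies of the neighbors of $u$ with $[Q]$. Create a job $(u,f)$ for each $u\in U$ and $f\in\mathcal F$. Its eligible machines are the $s$ machines $f(\sigma)$, and all costs are zero. On the machine $f(\sigma)$, which is a copy of some $w$, the job has *tag* $\sigma$ and *projected tag* $\pi_{uw}(\sigma)$.

**Demands.** Two jobs *conflict at* machine $i$ if $i$ is their only common eligible machine and at least one of the following holds:

- they belong to the same $u$ and have different tags on $i$;
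- they have different projected tags on $i$.

A *clique* is a set of $b+1$ jobs that pairwise conflict at one machine. Color the cliques so that two distinct cliques get different colors whenever some machine is eligible for a job of each. The colors are the resources. A job has demand 1 for resource $r$ if it belongs to a clique of color $r$, and demand 0 otherwise. These demands are fixed.

**Lemma 8** *A coloring with $\exp(b^2+O(b\ln b))$ colors can be found in polynomial time.*

*Proof* Each machine is eligible for at most $H=d_W|\mathcal F|\le e^b\,b^{O(1)}$ jobs. A job lies in at most $sH^b$ cliques. The jobs of one clique share an eligible machine with at most $(b+1)sH$ jobs. So greedy coloring uses at most $(b+1)s^2H^{b+1}$ colors. ∎

**Lemma 9** *If the Label Cover instance is satisfiable, there is an assignment with blowup at most 1.*

*Proof* Let $\sigma_u$ be the label of $u$ in a satisfying labeling, and assign $(u,f)$ to $f(\sigma_u)$. All jobs on a machine then have the same projected tag, and jobs of the same $u$ have the same tag. So no two jobs conflict at the machine that receives them.

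Suppose two jobs on machine $i$ both use resource $r$. By the coloring rule they lie in the same clique. They therefore conflict at their only common machine, which must be $i$. This is a contradiction. ∎

**Lemma 10** *If there is an assignment with blowup at most $b$, then some labeling satisfies more than a $1/b^2$ fraction of the edges.*

*Proof* No machine receives a whole clique. Fix a copy $i$ of $w$ and a neighbor $u$ of $w$. Among the jobs assigned to $i$, choose two maximal sets:

- $K(i)$, whose jobs pairwise share only the machine $i$ and have distinct projected tags;
- $K(i,u)$, whose jobs belong to $u$, pairwise share only the machine $i$, and have distinct tags.

The jobs in each set pairwise conflict at $i$, so each set has at most $b$ jobs. Let $P(i)$ be the set of projected tags in $K(i)$. Let $L(i,u)$ be the set of tags $\sigma$ in $K(i,u)$ with $\pi_{uw}(\sigma)\in P(i)$. Let $B(i,u)$ be the set of copies of neighbors of $u$, other than $i$, that are eligible for some job in $K(i)\cup K(i,u)$. Then $|P(i)|\le b$, $|L(i,u)|\le b$ and $|B(i,u)|\le2bs$.

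Suppose $(u,f)$ is assigned to $i=f(\sigma)$, and none of its other eligible machines lies in $B(i,u)$. By maximality, its tag occurs in $K(i,u)$ and its projected tag occurs in $K(i)$. Hence $\sigma\in L(i,u)$.

Every job is assigned, so for each $u$, no map in $\mathcal F$ escapes the sets $L(i,u)$ and $B(i,u)$. By Lemma 7, these sets do not form a template. Their sizes are within bounds, so some label $\sigma_u$ lies in more than $Q/b$ of the sets $L(i,u)$.

Give $u$ the label $\sigma_u$. Label each $w$ by choosing a uniformly random copy $i$ and then a uniformly random element of $P(i)$, or any label if $P(i)$ is empty. For every $u$, the expected fraction of its edges that are satisfied exceeds $(1/b)\cdot(1/b)$. ∎

**Theorem 2** *For every sufficiently large constant $k$, it is NP-hard to distinguish Min$k$BP instances that have a feasible assignment from those in which every assignment has blowup more than $\sqrt{\ln k}-O(\ln\ln k)$. This holds with fixed 0/1 demands and zero costs.*

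*Proof* By Lemma 8, we can choose $b=\sqrt{\ln k}-O(\ln\ln k)$ so that the construction uses at most $k$ resources. Pad with unused resources, and apply Lemmas 9 and 10. ∎

### 3.2 A $\ln k/\ln\ln k$ lower bound for $k$-sided placement

In $k$-sided placement, a job can be tested against all its Label Cover neighbors at once. This allows a stronger bound. Fix an integer $b\ge2$, take Label Cover with $\delta=1/(2b)$, and write $d=d_W$.

**Lemma 11** *There is a family $\mathcal H$ of at most $(3b)^b\,b^{O(1)}$ maps $h:\Gamma\to[d]$ with the following property. If $g:[d]\to\Gamma$ takes each value at most $d/(2b)$ times, then some $h\in\mathcal H$ satisfies $h(g(t))=t$ for at least $b$ values of $t$.*

*Proof* Fix $g$. Greedily form $b$ disjoint groups of labels, each with a preimage of size between $d/(2b)$ and $d/b$. For a uniformly random $h$, the events $h(\gamma)\in g^{-1}(\gamma)$, for $\gamma\in\Gamma$, are independent and have probabilities $|g^{-1}(\gamma)|/d$. In each group, one of them occurs with probability at least $1-e^{-1/(2b)}\ge1/(3b)$.

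So $h$ has the required property with probability at least $(3b)^{-b}$. A union bound over the at most $|\Gamma|^d$ maps $g$ completes the proof. ∎

**Theorem 3** *For every sufficiently large constant $k$, it is NP-hard to distinguish Min$k$SP instances that have a feasible assignment of cost zero from those in which every assignment of cost zero has blowup at least $(1-o(1))\ln k/\ln\ln k$. This holds with unit demands, unit capacities and 0/1 costs.*

*Proof* Identify the neighbors of each $w\in W$ with $[d]$. Create a job for each $u\in U$, and a node $(w,h)$ for each $w\in W$ and $h\in\mathcal H$. Job $u$ has one option for each $\sigma\in\Sigma$. This option uses the nodes $(w,h)$ for which $w$ is a neighbor of $u$ and $h(\pi_{uw}(\sigma))=u$.

Color $W$ with at most $d_Ud_W$ colors, so that vertices with a common neighbor get different colors. Place $(w,h)$ on the side indexed by $h$ and the color of $w$. Each option then uses at most one node per side. Add one further side, and complete every option to a tuple using nodes private to that option. These tuples cost 0 for their own job, and all other choices cost 1.

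The number of sides is at most $(3b)^b\,b^{O(1)}$. So for a given $k$ we can take $b=(1-o(1))\ln k/\ln\ln k$, padding with more sides of private nodes.

A satisfying labeling gives an assignment of cost zero in which the node $(w,h)$ is used only by the job $h(\gamma_w)$, where $\gamma_w$ is the label of $w$. This assignment is feasible.

Conversely, suppose every labeling satisfies at most a $1/(2b)$ fraction of the edges. An assignment of cost zero gives each $u$ a label $\sigma_u$. Label each $w$ by the most frequent value of $g_w(u)=\pi_{uw}(\sigma_u)$ among its neighbors. For some $w$, this value occurs at most $d/(2b)$ times. By Lemma 11, some node $(w,h)$ then has load at least $b$. ∎

We can now make the separation precise. A *reduction with loss $C$* is a polynomial-time map from an instance with a cost budget to another instance with a cost budget, satisfying two conditions. A feasible assignment within the old budget implies a feasible assignment within the new one. An assignment within the new budget with blowup at most $\alpha$, for $\alpha\ge1$, implies one within the old budget with blowup at most $C\alpha$.

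**Corollary 1** *Let $C$ be a constant, and let $K=K(k)$ satisfy $\ln K=o((\ln k/\ln\ln k)^2)$. Unless P = NP, for all large $k$ there is no reduction with loss $C$ from Min$k$SP with unit demands to Min$K$BP with ordered demands.*

*Proof* Apply such a reduction to an instance from Theorem 3, with budget zero, and solve the LP of Section 2. If the original instance has a feasible assignment of cost zero, then the LP has a solution within the new budget.

Conversely, suppose the LP has such a solution. By Theorem 1, after padding with unused resources if $K$ is small, there is an assignment within the new budget with blowup $O(1+\sqrt{\ln K})$. The original instance then has an assignment of cost zero with blowup $o(\ln k/\ln\ln k)$. So the LP decides the promise problem of Theorem 3. ∎

## 4 Concluding remarks

For a constant number $k$ of resources and ordered demands, the best capacity blowup achievable in randomized polynomial time for bundled placement is $\Theta(\sqrt{\log k})$, unless NP = RP. When jobs may combine nodes freely, even unit demands require $\Omega(\log k/\log\log k)$.

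Three questions remain. First, our algorithm relies on property (2), and we do not know whether bundled placement with unordered demands is easier than $k$-sided placement. Second, the leading constant is open: it lies between $1$ and $\sqrt2$ for fixed demands, and between $1$ and $2$ for ordered demands. Third, our bounds are asymptotic in $k$, and they give no improvement for small cases such as coupled placement, where $k=2$.
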